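\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Wt}{\mathbb{W}}
\newcommand{\isun}{i\,su(N)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Way-points for non-singular quantum control:\\ a reflection approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho, Rabitz and Turinici proved that, for controllable $N$-level systems with a
traceless dipole, there is a finite list of unitary ``way-points'', independent
of the dipole, such that every trajectory visiting them is non-singular. Their
list comes from a compactness argument, and they gave an explicit one only for
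dipoles with no zero off-diagonal entry. We give a short constructive proof. It
uses Householder reflections and the fact that a sum of two or more squares of
coordinates is an irreducible real polynomial. The same argument yields all
three theorems of their paper. It also gives an explicit list of $O(N^2)$
way-points valid for every non-zero traceless Hermitian dipole.

\medskip\noindent
\textbf{Keywords} quantum control $\cdot$ singular control $\cdot$ way-points
$\cdot$ Householder reflection
\end{abstract}

\section{Introduction}

Laser fields that steer a quantum system are often found by iterative
search~\cite{JR}. The behaviour of such a search depends on whether small
changes of the field can move the final propagator in every direction. This note
concerns a sufficient condition for that property.

Take a system with $N\ge 2$ levels, a free Hamiltonian $H_0$, a dipole $\mu$
and a real control field $\epsilon(t)$. Its propagator solves
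\begin{equation}\label{eq:prop}
i\frac{\partial}{\partial t}U(t,0)=\bigl(H_0-\epsilon(t)\mu\bigr)U(t,0),
\qquad U(0,0)=I_N .
\end{equation}
The matrices $H_0$ and $\mu$ are Hermitian, and we do not need them to be real.
Write $\isun$ for the real vector space of traceless Hermitian $N\times N$
matrices. It has dimension $N^2-1$ and scalar product $\Tr(AB)$. Our standing
assumption is
\begin{equation}\label{hyp:mu}
\mu\in\isun,\qquad \mu\neq0 .
\end{equation}
The system is called controllable if the Lie algebra $\LL$ generated by $-iH_0$
and $-i\mu$ satisfies
\begin{equation}\label{hyp:cont}
\LL=su(N)\quad\text{or}\quad\LL=u(N).
\end{equation}
A controllable system with a traceless dipole satisfies~\eqref{hyp:mu}, because
$\mu=0$ would give $\dim\LL\le1$.

For an initial state $\rho_0$ and an observable $O$, the control landscape is
the function $\epsilon\mapsto\Tr\bigl(U(T,0)\rho_0U^*(T,0)O\bigr)$. Its critical
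points are the places where a gradient search can stop.

\section{Motivation: singular controls and way-points}

The landscape factors through the map $\epsilon\mapsto U(T,0)$. The analysis of
critical points on the unitary group~\cite{RHR} carries over to the controls at
which this map is non-singular. Its derivative is (see~\cite{WDHR})
\begin{equation}\label{eq:muhat}
\delta U(T,0)=i\,U(T,0)\int_0^T\hat\mu(t)\,\delta\epsilon(t)\,dt,
\qquad \hat\mu(t)=U^*(t,0)\,\mu\,U(t,0).
\end{equation}
A trajectory is therefore called \emph{non-singular} if the matrices
$\hat\mu(t)$, $0\le t\le T$, span $\isun$. This is the property that
\cite{HRT} calls linear independence of the entries of $\hat\mu(t)$.

Say that a set of unitary matrices $U$ is \emph{spanning for $\mu$} if the
matrices $U^*\mu U$ span $\isun$. Equivalently, $Z=0$ is the only $Z\in\isun$
such that $\Tr(ZU^*\mu U)=0$ for every $U$ in the set. A trajectory that visits
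each element of a spanning set, in any order, is non-singular. The elements are
then called way-points.

Ho, Rabitz and Turinici~\cite{HRT} introduced this approach and proved three
theorems for controllable systems with a traceless dipole. The first gives
$2N^2-2N$ way-points depending on $\mu$, by a computation with $2\times2$ blocks.
The second, which we regard as their main theorem, gives a finite set in $SU(N)$
independent of $\mu$. Its proof diagonalizes $Z$ and $\mu$, applies the
rearrangement inequality and extracts a finite subcover, so it does not identify
the set. The third gives an explicit set, by a separate trigonometric
computation, when $\mu_{jk}\neq0$ for all $j\neq k$. The authors expected that
this last condition could be relaxed.

A finite set can also be obtained from the classical irreducibility of the
conjugation action of $SU(N)$ on $\isun$, or from a unitary $2$-design. The
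irreducibility statement already contains the essential step, and a $2$-design
has at least $N^4-2N^2+2$ elements~\cite[Theorem~5]{GAE}. We use neither.

Theorems~\ref{thm:dep}--\ref{thm:short} below contain the theorems with the same
numbers in~\cite{HRT}. The whole proof of the main theorem consists of
identity~\eqref{eq:F}, Lemma~\ref{lem} and the polarization
formula~\eqref{eq:pol}.

The closest earlier argument is the third proof in~\cite{HRT}. The matrices used
there are reflections acting on two levels, and the highest harmonics of
$\Tr(ZU^*\mu U)$ are read off from finitely many values. We keep the test matrix
$Z$ and the use of interpolation, but allow general Householder
reflections~\cite{H} and replace the computation of coefficients by a
divisibility argument. For other uses of these reflections in quantum control,
see~\cite{IKV,CSR}.

\section{Way-points adapted to the dipole}

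For a non-zero vector $v\in\CC^N$ put
\begin{equation}
P_v=\frac{vv^*}{v^*v},\qquad U_v=e^{i\pi/N}(I_N-2P_v).
\end{equation}
The reflection $I_N-2P_v$ is unitary with determinant $-1$, so $U_v\in SU(N)$.

\begin{thm}\label{thm:dep}
Under assumption~\eqref{hyp:mu}, some set of $N^2-1$ matrices $U_v$ is spanning
for $\mu$, and every trajectory that visits them is non-singular. If
\eqref{hyp:cont} also holds, such a trajectory exists on $[0,T]$ for every
sufficiently large $T$.
\end{thm}

\begin{rem}
No spanning set is smaller, since $\dim\isun=N^2-1$. Adding any $(N-1)^2$ further
elements gives a list of the length $2N^2-2N$ stated in~\cite{HRT}.
\end{rem}

All our proofs start from one identity. Let $Z,\mu\in\isun$. We have
\[
U_v^*\mu U_v=\mu-2(P_v\mu+\mu P_v)+4P_v\mu P_v .
\]
Multiply by $(v^*v)^2Z$ and take the trace. With the Hermitian matrix
$C=2(Z\mu+\mu Z)-\Tr(Z\mu)I_N$, the result is
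\begin{equation}\label{eq:F}
(v^*v)^2\,\Tr(ZU_v^*\mu U_v)
=4\,(v^*Zv)(v^*\mu v)-(v^*v)(v^*Cv)=:F(v).
\end{equation}
Thus $F$ is a real homogeneous polynomial of degree four in the $2N$ real
coordinates of $v$.

\begin{lemma}\label{lem}
Let $Z,\mu\in\isun$. If $F$ vanishes identically, then $Z=0$ or $\mu=0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:F}, the polynomial $v^*v$ divides $(v^*Zv)(v^*\mu v)$. It is
irreducible over $\RR$, because it vanishes only at the origin, whereas a factor
of degree one would vanish on a hyperplane. By unique factorization of real
polynomials, it divides $v^*Av$ for $A=Z$ or $A=\mu$. Both are quadratic forms,
so $v^*Av=c\,v^*v$ for a constant $c$. Hence $A=cI_N$, and $\Tr A=0$ gives $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
By~\eqref{eq:F} and Lemma~\ref{lem}, only $Z=0$ is orthogonal in $\isun$ to all
the matrices $U_v^*\mu U_v$. They therefore contain a basis of $\isun$. Let
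$V_1,\dots,V_{N^2-1}$ be the corresponding matrices $U_v$.

For the last assertion we use the standard controllability theorem~\cite{JS}:
under~\eqref{hyp:cont}, every element of $SU(N)$ equals $U(\tau,0)$ for some
$\tau\ge0$ and some piecewise constant control. Put $V_0=I_N$ and apply in
succession controls producing $V_kV_{k-1}^*$ for $k=1,\dots,N^2-1$. The trajectory
visits every $V_k$. For any larger final time, extend the control by zero.
\end{proof}

\begin{rem}
Unique factorization can be avoided in Lemma~\ref{lem}. Put
$a=v^*(Z-Z_{11}I_N)v$ and $b=v^*(\mu-\mu_{11}I_N)v$. Then $v^*v$ divides $ab$, and
$a$ and $b$ have degree at most one in $s=\operatorname{Re}v_1$. Fix the other real
coordinates, not all zero. As a polynomial in $s$, $v^*v$ has a non-real root.
This is also a root of $a$ or $b$, and a real polynomial of degree at most one
with a non-real root is zero. So $ab$ vanishes identically, and hence so does
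$a$ or $b$.
\end{rem}

\section{Way-points common to all dipoles}

A quartic form is determined by its values on a fixed finite set, so the
dependence on $\mu$ is easy to remove. Let $e_1,\dots,e_N$ be the canonical basis
of $\CC^N$. Let $\mathcal V$ be the set of sums of one, two, three or four
vectors, with repetition allowed, from the real basis
\[
\mathcal B=\{e_1,ie_1,\dots,e_N,ie_N\}.
\]
It consists of $\binom{2N+4}{4}-1$ non-zero vectors.

\begin{thm}\label{thm:main}
The finite set $\Wt=\{U_v: v\in\mathcal V\}\subset SU(N)$ is spanning for every
$\mu$ satisfying~\eqref{hyp:mu}. For every such dipole, a trajectory that visits
all elements of $\Wt$ is non-singular.
\end{thm}

\begin{proof}
Let $Z\in\isun$ satisfy $\Tr(ZU^*\mu U)=0$ for all $U\in\Wt$. By~\eqref{eq:F},
$F$ vanishes on $\mathcal V$. Write $F(v)=\Phi(v,v,v,v)$ with $\Phi$ symmetric
and $\RR$-multilinear. The polarization formula
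\begin{equation}\label{eq:pol}
24\,\Phi(b_1,b_2,b_3,b_4)
=\sum_{\emptyset\neq J\subseteq\{1,2,3,4\}}(-1)^{|J|}\,
F\Bigl(\sum_{j\in J}b_j\Bigr)
\end{equation}
shows that $\Phi$ vanishes whenever $b_1,\dots,b_4\in\mathcal B$. Hence $F$
vanishes identically, and $Z=0$ by Lemma~\ref{lem}.
\end{proof}

This completes the proof of the main theorem. The rest of the section gives
further information on the way-points.

\begin{rem}
Each element of $\Wt$ acts on at most four levels, meaning that it fixes all
the other vectors $e_j$ up to a phase. For $N\ge4$, the number four cannot be
lowered in a set that is spanning for all dipoles. Indeed, for
$\mu=e_3e_4^*+e_4e_3^*$ we have
\[
(U^*\mu U)_{12}=\overline{U_{31}}\,U_{42}+\overline{U_{41}}\,U_{32}.
\]
This entry is zero as soon as one of $e_1,\dots,e_4$ is an eigenvector of the
unitary matrix $U$. In particular, the two-level matrices in the third theorem
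of~\cite{HRT} cannot be spanning without some restriction on $\mu$.
\end{rem}

\begin{rem}
Under the restriction made there, namely $\mu_{jk}\ne0$ for all $j\ne k$, the
$O(N^2)$ vectors of $\mathcal V$ with at most two non-zero entries suffice. Apply
\eqref{eq:pol} and the divisibility argument of Lemma~\ref{lem} on
$\CC e_j+\CC e_k$. They show that the corresponding $2\times2$ block of $Z$ or of
$\mu$ is scalar. The block of $\mu$ is not scalar. So all these blocks of $Z$ are
scalar, and $Z$ is scalar and hence zero.
\end{rem}

The set $\Wt$ has $O(N^4)$ elements. If the reflections may act on all levels,
the same proof gives $O(N^2)$ elements with no restriction on the entries of
$\mu$. For real $s,x,y$ put
\[
v(s,x,y)=(s,z,z^2,\dots,z^{N-1})^{\mathsf T},\qquad z=x+iy .
\]

\begin{thm}\label{thm:short}
The set
\[
\St=\bigl\{U_{v(s,x,y)}:\ s\in\{1,\dots,5\},\ \ x,y\in\{1,\dots,4N-3\}\bigr\}
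\subset SU(N)
\]
has at most $5(4N-3)^2$ elements and is spanning for every $\mu$
satisfying~\eqref{hyp:mu}. For every such dipole, a trajectory that visits all
elements of $\St$ is non-singular.
\end{thm}

\begin{proof}
Let $Z\in\isun$ satisfy $\Tr(ZU^*\mu U)=0$ for all $U\in\St$, and write
$v=v(s,x,y)$. The polynomial $F(v)\in\RR[s,x,y]$ has degree at most $4$ in $s$
and at most $4N-4$ in each of $x$ and $y$. It vanishes on the given grid, so it
is zero. By~\eqref{eq:F}, the product $(v^*Zv)(v^*\mu v)$ is divisible in
$\RR[s,x,y]$ by
\[
v^*v=s^2+|z|^2+\dots+|z|^{2N-2}.
\]
This polynomial is again irreducible. Indeed, it is monic in $s$, so a
non-trivial factorization would have two factors of degree one in $s$. Setting
$z=1$ would then factor $s^2+N-1$ over $\RR$.

Thus $v^*Av=c\,v^*v$ for $A=Z$ or $A=\mu$ and some $c\in\RR[s,x,y]$. Comparing
degrees in $s$ and then coefficients of $s^2$ gives $c=A_{11}$. The $N^2$
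products $\bar v_jv_k$ are distinct monomials in $s,z,\bar z$, so they are
linearly independent. Hence $A=A_{11}I_N$, and $\Tr A=0$ gives $A=0$. Since
$\mu\ne0$, we conclude that $Z=0$.
\end{proof}

\section{Conclusion and discussion}

For a reflection $U_v$, the numerator of $\Tr(ZU_v^*\mu U_v)$ equals
$4(v^*Zv)(v^*\mu v)$ modulo the irreducible polynomial $v^*v$. This observation
separates $Z$ from $\mu$. Together with polynomial interpolation, it replaces the
diagonalizations, the rearrangement inequality, the compactness argument and
both block computations of~\cite{HRT}. It also gives explicit way-points for
every non-zero traceless dipole. Apart from ensuring $\mu\neq0$, controllability
is needed only to produce a trajectory through them.

The order $N^2$ in Theorem~\ref{thm:short} is optimal for spanning sets. We have
not tried to optimize the constant, which is larger than that of the explicit
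list in~\cite{HRT} for dipoles with no zero off-diagonal entry. Nor do we estimate
the conditioning of the derivative~\eqref{eq:muhat} or the time needed to visit
the way-points. Both would matter in an experiment.

\end{document}
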